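# The Limits of Learning DFA from Simple Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt asked whether DFA are PAC-identifiable under some known simple distribution. Parekh and Honavar showed that DFA of logarithmic Kolmogorov complexity are identifiable under the Solomonoff–Levin universal distribution **m**, and asked whether this extends to polylogarithmic complexity. We settle their question, and Pitt's question for **m**. The class of all DFA is PAC-identifiable in polynomial time under **m** if and only if NP ⊆ P/poly. The same equivalence holds for $N$ state DFA of complexity at most $g(N)$, whenever $g(N)/\lg N\to\infty$. The logarithmic bound is therefore the exact threshold unless NP ⊆ P/poly. The lower bound for the full class allows the learner to output a DFA of any polynomial size and to ask any constant number of rounds of membership queries. Under a polynomial time samplable version of **m**, identification in a constant number of rounds is possible if and only if NP = RP.

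**Keywords:** DFA inference, simple PAC learning, universal distribution, Kolmogorov complexity, membership queries

## 1. Introduction

A central aim of grammatical inference is to determine what data make it feasible to construct a DFA for an unknown regular language. Arbitrary labeled examples are not enough. Gold (1978) proved that finding a smallest consistent DFA is NP-hard, and Pitt and Warmuth (1989) extended this to polynomial approximations. Chalermsook, Laekhanukit and Nanongkai (2014) showed that DFA are not PAC-identifiable under arbitrary distributions unless NP = RP. Under cryptographic assumptions even prediction is hard (Kearns & Valiant, 1989), and this remains true for the uniform distribution (Daniely & Vardi, 2021). Well chosen examples, on the other hand, do suffice. They may be requested adaptively, as in the $L^*$ algorithm of Angluin (1987), or supplied by a teacher who knows the target, as in the RPNI algorithm of Oncina and García (1992).

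Pitt (1989) asked whether a known simple distribution, chosen without reference to the target, could play the teacher's part. The natural candidate is the universal distribution **m**, on which Li and Vitányi (1991) based the *simple PAC* model. A polynomial sample from **m** contains, with high probability, all strings of a given logarithmic Kolmogorov complexity. Parekh and Honavar (2001) used this fact to identify DFA of complexity $O(\lg N)$ under **m**. To handle all DFA they moved to the PACS model of Denis, D'Halluin and Gilleron (1996), in which the distribution is conditioned on the target. As they observed, that model lets the examples encode the answer. They asked whether DFA of complexity $O(\lg^k N)$, $k>1$, can be learned under **m** itself, and whether an efficiently computable approximation of **m** could be used instead.

The earlier hardness results do not answer these questions. The NP-hardness proofs build the distribution from the instance, and such a distribution can have negligible weight under **m**. The cryptographic proofs need random examples, whereas **m** supplies highly structured ones, such as all concatenations of simple prefixes with simple suffixes.

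We prove that identifying all DFA under **m** is possible exactly when NP ⊆ P/poly, and that the same is true under any superlogarithmic complexity bound (Theorem 4). The main step is a hardness theorem for learners that may also ask a constant number of rounds of membership queries (Theorem 3). Since $L^*$ succeeds when the rounds are unlimited, the hardness is due entirely to the lack of adaptivity. Lower bounds on adaptivity are known for exact learning of DFA (Balcázar et al., 1994), but they are information theoretic. In PAC learning one round already provides enough information.

The difficulty is that the reduction must label every string the learner can produce without knowing the NP witness built into the target. Our target uses the witness to *search* for a leaf of a tree, but needs only the instance to *check* the leaf. Its input consists of many copies of the same data. Searches and checks are nested so that, if the copies have few inconsistencies, the label does not depend on the witness. Random hash functions reject inputs with many inconsistencies. When there is no witness, no small DFA can find the leaf.

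Several ingredients come from earlier work. We reduce from the nearest codeword problem with preprocessing (Alekhnovich et al., 2011). Examples built from a dual code and a gadget were used for decision trees by Koch, Strassle and Tan (2024). Blanc et al. (2025) gave reductions whose labels agree with a true target only for learners that see a limited sample. Section 4 combines pointer chasing (Nisan & Wigderson, 1993), Lindsey's lemma (see Chor & Goldreich, 1988), and the technique of defeating short advice with several independent challenges (see, e.g., Chung et al., 2020). Lemma 8 adapts the observation of Li and Vitányi (1992) that the first worst case input of an algorithm is simple.

Section 2 gives the definitions. Section 3 constructs the hard targets, and Section 4 proves the lower bound on hypothesis size. Section 5 treats learning in a bounded number of rounds, and Section 6 the simple PAC model. Section 7 compares the results with other models, and Section 8 discusses their scope.

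## 2. Preliminaries

Let $\Sigma=\{0,1\}$, let $\lambda$ be the null string, and let $\Sigma^{\le n}$ be the set of strings of length at most $n$. We write $\lg$ for the logarithm to base 2.

### 2.1. PAC learning of DFA

Let $\mu=(\mu_n)$ be a family of distributions, with $\mu_n$ on $\Sigma^{\le n}$. The *error* of a DFA $M$ with respect to a target $A$ is the $\mu_n$-probability of the strings on which they disagree.

*Definition 1* (after Pitt (1989)). DFA are *PAC-identifiable under $\mu$* if there is a randomized algorithm with the following property. Given $N,n,\epsilon,\delta$ and examples drawn from $\mu_n$ and labeled by any target with at most $N$ states, it runs in time polynomial in $N,n,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it outputs the transition table of a DFA with error at most $\epsilon$.

A *$\rho$-round learner* may draw unlabeled strings from $\mu_n$ and submit $\rho$ batches of membership queries. Each batch may depend on the answers to earlier batches. Learning from labeled examples is a special case of learning in one round.

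### 2.2. Kolmogorov complexity and the universal distribution

Let $K$ denote prefix Kolmogorov complexity. For a DFA $A$, $K(A)$ is the complexity of the standard encoding of its canonical DFA. We say that $\mathcal C_g$ is PAC-identifiable if Definition 1 holds for the targets with at most $N$ states and $K(A)\le g(N)$.

We use three properties of **m** (Li & Vitányi, 1997). It is positive, with total mass at most 1. It is enumerable, that is, computably approximable from below. Finally, for every enumerable $P\ge0$ of total mass at most 1 there is a constant $c_P>0$ with $\mathbf m\ge c_PP$. Learning under **m** means learning under the family $\mathbf m_n$, where $\mathbf m_n$ is **m** conditioned on $\Sigma^{\le n}$.¹

We also use a samplable version $\mathbf u$. To draw from $\mathbf u_n$, put $b=\lfloor\lg n\rfloor$. Choose uniformly one of the first $2^b$ randomized Turing machines and one of the first $2^{b+1}$ strings. Run the machine on that string for $n$ steps and return its output, or $\lambda$ if it has not halted.

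*Definition 2.* A family $\mu$ is *broad with exponent $c$* if, for every randomized machine $G$, all sufficiently large $n$, all strings $\theta$ with $|\theta|\le\lg n$, and all $x$,
$$\mu_n(x)\ \ge\ n^{-c}\,\Pr[G(\theta)\text{ outputs }x\text{ within }n\text{ steps}].$$

**Lemma 1.** *Both $\mathbf m$ and $\mathbf u$ are broad with exponent 4.*

**Proof:** The sampler for $\mathbf u_n$ selects $(G,\theta)$ with probability at least $1/(2n^2)$ once $n$ is large. For **m**, let
$$P(x)=\sum_{n\ge1}\ \sum_{|\theta|\le\lg n}\frac{1}{4n^3}\Pr[G(\theta)\text{ outputs }x\text{ within }n\text{ steps}].$$
This function is enumerable and has mass at most $\sum_n 1/(2n^2)<1$. Hence $\mathbf m_n\ge\mathbf m\ge c_PP$ on $\Sigma^{\le n}$, and $c_P/(4n^3)\ge n^{-4}$ for large $n$. □

### 2.3. Linear codes

Let $\mathrm{dist}(w,\Lambda)$ be the Hamming distance from a vector $w$ to a code $\Lambda$. We need the NP-hardness of approximating the nearest codeword problem with preprocessing. Its essential feature is that the code comes from a fixed family.

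**Theorem 1** (due to Alekhnovich et al. (2011)). *For every constant $\gamma\ge1$ there are binary linear codes $\Lambda_1,\Lambda_2,\dots$, with a generator matrix of $\Lambda_j$ computable in time polynomial in $j$, and a polynomial time reduction with the following property. It maps a formula $\varphi$ to $(1^j,w,t)$, where $w$ is a binary vector of the same length $r$ as $\Lambda_j$ and $1\le t\le r$. If $\varphi$ is satisfiable then $\mathrm{dist}(w,\Lambda_j)\le t$. Otherwise $\mathrm{dist}(w,\Lambda_j)>\gamma t$.*

The positive half of our equivalence uses list decoding.

**Theorem 2** (due to Guruswami and Sudan (1999)). *Given $\nu$ distinct pairs of elements of a field of size $q$, and positive integers $D$ and $a>\sqrt{D\nu}$, one can list all polynomials of degree at most $D$ whose graphs contain at least $a$ of the pairs, in time polynomial in $\nu$ and $q$.*

## 3. The guarded search automaton

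Fix integers $\rho\ge1$ and $k\ge2$, and define the constants
$$f=\rho k,\qquad \ell=2^{f+2},\qquad T=k\ell^2+1,\qquad \gamma=2Tk\ell^3.$$
Let $\Lambda$ be a binary linear code of length $r$, let $w\in\{0,1\}^r$, and let $1\le t\le r$. A *witness* is a vector $s\in w+\Lambda$ of weight at most $t$.

Let $R\ge r$ be a power of two and put $H=R^\ell$. Throughout Sections 3 and 4, $R$ exceeds a suitable constant depending only on $\rho$ and $k$. Let $F$ be the field with $R$ elements, written as bit strings so that addition is exclusive or. Let $\Lambda_F\subseteq F^r$ be the span of $\Lambda$ over $F$.

### 3.1. Records

Consider the complete $R$-ary tree of depth $\ell$. Its *nodes* are the sequences in $F^j$ with $0\le j<\ell$, and its *leaves* are the $H$ sequences in $F^\ell$. There are fewer than $2H/R$ nodes. A node in $F^j$ lies on *side* $j\bmod 2$.

A *record* $W$ assigns to each node $u$ and each $i\le r$ a pair
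$$a_{u,i}=(a^0,\dots,a^6)\in F^7,\qquad b_{u,i}=(b^1,\dots,b^6)\in F^6.$$
The pair determines the *share* $y_{u,i}=a^0+a^1b^1+\dots+a^6b^6$, where the superscripts are indices. Put $y_u=(y_{u,1},\dots,y_{u,r})$. The record is *valid* if every $y_u$ is orthogonal to $\Lambda_F$.

The *pointer* at $u$ is $X(u)=\langle w,y_u\rangle$. Let $z_0$ be the root, and obtain $z_{j+1}$ by appending $X(z_j)$ to $z_j$. The leaf $z_\ell$ is denoted by $z(W)$. If $W$ is valid and $s$ is a witness, then
$$X(u)=\langle s,y_u\rangle\quad\text{for every node }u. \tag{1}$$

Let $W_\sigma$ be the part of $W$ on side $\sigma$. Let $\mathbf a_\sigma$ and $\mathbf b_\sigma$ list its $a$-vectors and its $b$-vectors. A record can be written in two ways.

- A *split copy* is the string $\mathbf a_0\mathbf b_0\mathbf a_1\mathbf b_1$.
- A *joined copy* is the string $J_0J_1$, where $J_\sigma$ lists $a_{u,1}b_{u,1}\cdots a_{u,r}b_{u,r}$ for each node $u$ of side $\sigma$ in turn.

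An automaton that stores a few field elements can compute any one chosen share from a split copy. From a joined copy it can compute all the shares, one after another.

### 3.2. Blocks

A *block of level 0* consists of $\ell t$ split copies followed by one joined copy. A *block of level $j+1$* has the form $B'VB''$, where $B'$ and $B''$ have level $j$ and $V$ is a joined copy. Different copies may hold different records.

A *site* is either a pair of consecutive copies or a single joined copy. A site is a *fault* if its two copies hold different records or, respectively, if its copy holds an invalid record. The faults of a block are those lying entirely within it. Thus a block without faults holds one valid record throughout.

Given a witness $s$, we assign a leaf $\mathrm{val}(B)$ to each block.

- At level 0, start at the root and repeat the following step $\ell$ times. At the current node $u$, use the next $t$ split copies to read the shares $y_{u,i}$ with $s_i=1$, one share per copy, ignoring any spare copies. Append their sum to $u$. The leaf reached is the value.
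- At higher levels, $\mathrm{val}(B'VB'')=\mathrm{val}(B')$ if $\mathrm{val}(B')=z(V)$. Otherwise $\mathrm{val}(B'VB'')=\mathrm{val}(B'')$.

*Example.* Suppose a level 1 block has a single fault, located in $B'$. Then $\mathrm{val}(B')$ may depend on $s$. However, this value is kept only if it equals $z(V)$. If it is discarded, $B''$ produces $z(V)$. The value of the whole block therefore reveals nothing about $s$.

**Lemma 2.** *A block without faults that holds the record $W$ has value $z(W)$. The value of a level $j$ block with at most $j$ faults can be computed in polynomial time from the block, $\Lambda$ and $w$, without knowledge of $s$.*

**Proof:** The first assertion follows from (1) at level 0, and by induction at higher levels. It also gives the second assertion for $j=0$. Now let $B'VB''$ have level $j+1$ and at most $j+1$ faults. The faults can be located without $s$. There are three cases.

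1. Each of $B'$ and $B''$ has at most $j$ faults. Compute their values recursively, compute $z(V)$ using $w$, and apply the definition.
2. $B'$ has $j+1$ faults. Then there are no other faults, so $\mathrm{val}(B'')=z(V)$. The value of the block is $z(V)$ whichever branch of the definition applies.
3. $B''$ has $j+1$ faults. Then there are no other faults, so $\mathrm{val}(B')=z(V)$. The value is again $z(V)$. □

An *input* is a level $f$ block $B$ followed by a leaf $z'$. It contains $2^f\ell t$ split copies and $2^{f+1}-1$ joined copies. Each copy has at most $26H\lg R$ bits, and $t\le R$. All inputs therefore have a common length $n_0=O(RH\lg R)$, which is less than $H^2-1$. Every string of length $n_0$ is an input.

Let $x(W,z')$ be the input in which every copy holds $W$. Let $\mathcal D$ be the distribution of $x(W,z')$ for a uniform valid record $W$ and an independent uniform leaf $z'$. The *intended label* of $x(W,z')$ is positive if and only if $z'=z(W)$.

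The distribution $\mathcal D$ does not depend on $w$. Given a generator matrix of $\Lambda$ of size at most $R$, it can be sampled exactly in time $O(n_0^3)=O(H^6)$. To do so, choose each $y_u$ uniformly in $\Lambda_F^\perp$, choose all entries other than the $a^0$ uniformly, and solve for the $a^0$.

### 3.3. Guards

Each site has a binary *discrepancy vector* that is nonzero exactly when the site is a fault. For two consecutive copies it is the sum of their records. For a joined copy it is the list of inner products of the vectors $y_u$ with a basis of $\Lambda$.

There are $\rho$ *guards*. For each guard and each site, choose independently a uniformly random $\mathbb F_2$-linear map from discrepancy vectors to $\{0,1\}^{\lg H}$. Denote the collection of these maps by $h$. A guard raises an *alarm* at a site if the image of the discrepancy vector is nonzero. Alarms occur only at faults. On a fixed input, a guard misses each fault with probability $1/H$, independently for different faults. Guard $j$ *rejects* if it raises more than $(j-1)k$ alarms.

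Let $A_{s,h}$ be the canonical DFA accepting exactly those inputs $Bz'$ for which no guard rejects and $\mathrm{val}(B)=z'$.

**Lemma 3.** *For every witness $s$ and every $h$, $A_{s,h}$ has at most $H^{3\rho+4}$ states and gives the intended label to every string in the support of $\mathcal D$.*

**Proof:** Strings in the support of $\mathcal D$ have no faults, so the second assertion follows from Lemma 2. For the first, we describe an automaton for the language. The objects $s,w,h,\Lambda$ are built into its transitions. It stores the following.

1. Its position in the input, or the fact that the string is too long. This takes at most $H^2$ values.
2. One current node or leaf $z$, padded to length $\ell$. This takes $H$ values.
3. Ten field elements: a vector $a_{u,i}$, the element being read, a partial share, and a partial pointer.
4. For each guard, a bounded alarm counter and three accumulators of $\lg H$ bits.
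5. A bounded amount of control information.

Three accumulators suffice because each copy belongs to at most three sites. The hash of the sum of two records is accumulated bit by bit. The hash that tests validity is $\mathbb F_2$-linear in the shares, and is accumulated share by share in the joined copy.

In a level 0 block the automaton builds the value in $z$. On reaching the middle copy of a block $B'VB''$ it holds $z=\mathrm{val}(B')$. It tests whether $z=z(V)$ as follows. Whenever it passes a node $u$ that is a prefix of $z$, it computes $\langle w,y_u\rangle$ and compares this with the next symbol of $z$. If all comparisons succeed, it records the level of the block and suspends searching and testing until the end of $B''$, while the guards continue. Otherwise it processes $B''$, overwriting $z$. At the end it compares $z$ with $z'$.

The number of states is $O(H^2\cdot H\cdot R^{10}\cdot H^{3\rho})$. This is at most $H^{3\rho+4}$ because $\ell>10$. □

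**Lemma 4.** *There is a simulator, running in time polynomial in $H$ and given only $\Lambda,w,t$ and a random $h$, with the following property. Consider any $\rho$-round learner that asks at most $H^k$ queries, and any witness $s$. With probability at least $1-2^{f+1}/H$, all the simulator's answers agree with $A_{s,h}$.*

**Proof:** In round $j$ the simulator answers negatively if the query has the wrong length or has more than $jk$ faults. Otherwise it computes $\mathrm{val}(B)$ by Lemma 2, which applies since $jk\le f$. It then answers positively if and only if $\mathrm{val}(B)=z'$ and none of the guards $1,\dots,j$ rejects.

Guards with index greater than $j$ tolerate at least $jk$ alarms. So an answer in round $j$ can be wrong only if the query has more than $jk$ faults and guard $j$ does not reject it. In that event, guard $j$ misses at least $k+1$ of the first $jk+1$ faults.

The answers before round $j$ use only guards $1,\dots,j-1$. The queries of round $j$ are therefore independent of the maps of guard $j$. Consequently each query is answered wrongly with probability at most $2^{f+1}H^{-k-1}$. Summing over the queries proves the lemma. □

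## 4. A lower bound on the size of the hypothesis

In this section assume that $d=\mathrm{dist}(w,\Lambda)>\gamma t$, and let $W$ be a uniform valid record. The data at different nodes are then independent. We show that no DFA with $H^k$ states approximates the intended labels. The first lemma says that separate information about the $a$-vectors and the $b$-vectors reveals almost nothing about the pointers.

**Lemma 5.** *Let $E$ be the intersection of an event determined by $\mathbf a_\sigma$ and an event determined by $\mathbf b_\sigma$. For distinct nodes $u_1,\dots,u_\nu$ on side $\sigma$ and any $\xi_1,\dots,\xi_\nu\in F$,*
$$\Pr[E\text{ and }X(u_i)=\xi_i\text{ for all }i]\ \le\ R^{-\nu}\Pr[E]+\nu R^{-d}.$$

**Proof:**

*Claim 5.1:* The vectors $v_0+\beta w$, with $v_0\in\Lambda_F$ and $\beta\in F\setminus\{0\}$, are distinct and have weight at least $d$.

Choose an $\mathbb F_2$-linear map $F\to\mathbb F_2$ that sends 1 to 1. Applied coordinatewise, it takes $\beta^{-1}v_0+w$ into $\Lambda+w$ and does not increase weight. This proves the weight bound. In particular $w\notin\Lambda_F$, which gives distinctness.

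*Claim 5.2:* Let $\Phi$ and $\Psi$ be $\{0,1\}$-valued functions of the $a$-vectors and of the $b$-vectors, respectively, at one node $u$. Then for each $\xi\in F$,
$$\big|\,\mathbb E\big[\Phi\Psi\,(\mathbf 1[X(u)=\xi]-1/R)\big]\big|\le R^{-d}.$$

Let $\chi:F\to\{1,-1\}$ be a nontrivial additive character. Write $\mathbb E_0$ for expectation over uniform data at $u$, without the validity condition. Under $\mathbb E_0$ the vector $y_u$ is uniform, so the density of the valid distribution is
$$|\Lambda_F|\cdot\mathbf 1[y_u\perp\Lambda_F]=\sum_{v_0\in\Lambda_F}\chi(\langle v_0,y_u\rangle).$$
Also $\mathbf 1[X(u)=\xi]-1/R=R^{-1}\sum_{\beta\ne0}\chi(\beta\xi)\chi(\langle\beta w,y_u\rangle)$. The expectation in the claim thus equals
$$\frac1R\sum_{\beta\ne0}\ \sum_{v_0\in\Lambda_F}\chi(\beta\xi)\ \mathbb E_0\big[\Phi\Psi\,\chi(\langle v_0+\beta w,y_u\rangle)\big].$$

Consider a vector $v$ of weight $j$. Fix all the entries $a^0$, and all pairs outside the support of $v$. As a function of the remaining $a$-entries and $b$-entries, $\chi(\langle v,y_u\rangle)$ is a $\pm1$ matrix of order $R^{6j}$ with orthogonal rows. Its operator norm is $R^{3j}$, and hence $|\mathbb E_0[\Phi\Psi\chi(\langle v,y_u\rangle)]|\le R^{-3j}$. There are at most $(rR)^j\le R^{2j}$ vectors of weight $j$. By Claim 5.1, the displayed expression has absolute value at most $R^{-1}\sum_{j\ge d}R^{-j}\le R^{-d}$.

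To finish, let $P_i$ be the probability that $E$ and the first $i$ equalities hold. Condition on the data at all nodes other than $u_i$ and apply Claim 5.2. This gives $P_i\le P_{i-1}/R+R^{-d}$, and the lemma follows by induction. □

An *interrogator* of side $\sigma$ is a computationally unbounded procedure whose random choices are independent of $W_\sigma$. It asks adaptive questions, each with an answer of $k\lg H$ bits. A *heavy* question asks for an arbitrary function of $W_\sigma$. A *light* question asks for a function of $\mathbf a_\sigma$ alone or of $\mathbf b_\sigma$ alone. At the end the interrogator either gives up or names distinct nodes of side $\sigma$ and guesses their pointers. It *succeeds* if it does not give up and all its guesses are correct.

**Lemma 6.** *Suppose an interrogator asks at most $Q=T\ell^2t$ light questions. Suppose also that either (i) it asks no heavy question and names one node, or (ii) it asks at most $\ell$ heavy questions and names $T$ nodes. Then it succeeds with probability at most $(T+1)/R$.*

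**Proof:** Let $(\kappa,\nu)$ be $(0,1)$ in case (i) and $(\ell,T)$ in case (ii). Fix the interrogator's random choices. Each question has $R^{k\ell}$ possible answers.

For each of the $R^{\kappa k\ell}$ sequences of heavy answers, consider the procedure that uses this sequence in place of the true heavy answers, giving up if it meets an impossible history. Whenever the interrogator succeeds, one of these procedures succeeds. Each procedure partitions the values of $W_\sigma$ into at most $R^{Qk\ell}$ events of the kind in Lemma 5, and its output is constant on each event. The success probability is therefore at most
$$R^{\kappa k\ell}\big(R^{-\nu}+R^{Qk\ell}\,\nu R^{-d}\big).$$
In both cases $\kappa k\ell-\nu=-1$. Moreover $(\kappa+Q)k\ell\le2Qk\ell=\gamma t\le d-1$. The bound is thus at most $1/R+T/R$. □

**Lemma 7.** *Every DFA with at most $H^k$ states disagrees with the intended label with $\mathcal D$-probability greater than $1/(4H)$.*

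**Proof:** Suppose that $M$ is a counterexample. There are $H$ leaves, so with probability at least $3/4$ over $W$, $M$ is correct on $x(W,z')$ for every $z'$. For such $W$, the state of $M$ at the end of the block determines $z(W)$, which is the only leaf accepted from that state.

We regard the run of $M$ on the block as a protocol between two players. Player $\sigma$ holds $W_\sigma$. The block is a fixed sequence of segments of the forms $\mathbf a_\sigma$, $\mathbf b_\sigma$ and $J_\sigma$. After each segment, its owner announces the state of $M$. Call the message *heavy* if the segment is $J_\sigma$, and *light* otherwise. There are $4\cdot2^f\ell t=\ell^2t$ light messages and $2(2^{f+1}-1)<\ell$ heavy messages.

Let $\Pi_i$ denote the first $i$ messages. The inputs $W_0$ and $W_1$ are independent. They remain independent conditional on $\Pi_i=\pi$, since this event is the intersection of a condition on $W_0$ and a condition on $W_1$.

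Let $\mathrm{Pred}(j,i,p)$ be the statement that some function of $(W_{j\bmod2},\Pi_i)$ equals $z_j$ with probability at least $p$. We have shown that $\mathrm{Pred}(\ell,i,3/4)$ holds when $i$ is the total number of messages. Put $p_0=\frac34(2T)^{-\ell}$. Since $R$ is large, $(p_0/2)^T>(T+1)/R$.

*Claim 7.1:* Let $0\le j<\ell$, $\sigma=j\bmod2$ and $p\ge p_0$. If $\mathrm{Pred}(j+1,i,p)$ holds, then player $\sigma$ sends a heavy message among the first $i$ messages. If $i'$ is the index of the last such message, then $\mathrm{Pred}(j,i'-1,p/(2T))$ holds.

The given predictor is a function of $(W_{1-\sigma},\Pi_i)$, and we may assume that its values lie in $F^{j+1}$. A correct prediction of $z_{j+1}$ consists of the node $z_j$, which lies on side $\sigma$, and its pointer. An interrogator of side $\sigma$ can draw its own $W_{1-\sigma}$ and run the protocol, obtaining each message of player $\sigma$ by one question. If player $\sigma$ sent no heavy message among the first $i$, this interrogator would guess one pointer with probability at least $p$, contrary to Lemma 6(i). So $i'$ exists.

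Now consider the following interrogator. It runs the protocol through message $i'$ and obtains a transcript $\pi$. It then draws $T$ independent samples of $W_{1-\sigma}$ conditional on $\Pi_{i'}=\pi$. For each sample it continues the protocol from message $i'$ to message $i$ and evaluates the predictor. These continuations need only light questions. If the $T$ predicted nodes are distinct, it outputs them with their predicted pointers, and otherwise it gives up. Lemma 6(ii) applies to this interrogator.

By conditional independence, each sample has the same joint distribution with $(W_\sigma,\pi)$ as the true $W_{1-\sigma}$. Given $(W_\sigma,\pi)$, the samples are independent. For $u\in F^j$ define
$$q(u)=\Pr[\text{the prediction is correct and }z_j=u\mid W_\sigma,\pi].$$
Put $\bar q=\sum_uq(u)$ and $q^*=\max_uq(u)$. Then $\mathbb E\bar q\ge p$. Whatever the earlier samples were, the next one yields a correct prediction at a new node with probability at least $\bar q-Tq^*$. Writing $x_+=\max(x,0)$, Lemma 6(ii) and Jensen's inequality give
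$$\frac{T+1}{R}\ \ge\ \mathbb E\big[(\bar q-Tq^*)_+^T\big]\ \ge\ (p-T\,\mathbb Eq^*)_+^T.$$
It follows that $\mathbb Eq^*\ge p/(2T)$. A node that maximizes $q(u)$ therefore equals $z_j$ with probability at least $p/(2T)$. This node is a function of $(W_\sigma,\Pi_{i'})$. Message $i'$ is itself a function of $(W_\sigma,\Pi_{i'-1})$, so the claim follows.

Apply the claim for $j=\ell-1,\ell-2,\dots,0$. The probabilities stay at least $p_0$, and we obtain $\ell$ heavy messages with strictly decreasing indices. But the protocol has fewer than $\ell$ heavy messages. □

## 5. Learning DFA in a bounded number of rounds

We now combine the two preceding sections. The exponent $3\rho+4$ in Lemma 3 does not depend on $k$. We can therefore choose $k$ after the running time of the learner is known.

**Theorem 3.** *Let $\mu$ be broad with exponent $c$, and let $\rho$ and $e$ be positive integers. Suppose a $\rho$-round learner $\mathcal A$ has the following property for all sufficiently large $N$, with $n=2N$. For every target with at most $N$ states, with probability at least $2/3$, it outputs within $N^e$ steps a DFA with error at most $n^{-c-1}$ under $\mu_n$. Then NP ⊆ P/poly. If $\mu$ is samplable in polynomial time, then NP = RP.*

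**Proof:** Put $k=e(3\rho+4)$, define $f,\ell,T,\gamma$ as in Section 3, and take the reduction of Theorem 1 for this $\gamma$.

Choose a power of two $R$ that depends only on $|\varphi|$ and is polynomial in it. Make $R$ large enough to bound $|\varphi|$, $j$, $r$ and the time needed to generate $\Lambda_j$, for all formulas of this length. Put $H=R^\ell$, $N=H^{3\rho+4}$ and $n=2N$. Then $N^e=H^k$. Algorithm $\mathcal A_1$ in figure 1 runs in time polynomial in $|\varphi|$, given unlabeled samples from $\mu_n$. We analyze it for sufficiently long formulas.

```
Algorithm A1

Input:  A formula φ and unlabeled samples from μ_n
Output: "satisfiable" or "unsatisfiable"

begin
    Compute (Λ_j, w, t) from φ and choose the maps h at random
    Run A for H^k steps, answering its queries as in Lemma 4
    if A has not output a DFA M then return "unsatisfiable"
    Draw H^2 strings from D and compute their intended labels using w
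    if M mislabels a fraction less than 1/(8H) of them
    then return "satisfiable"
    else return "unsatisfiable"
end
```

*Figure 1.* Deciding satisfiability with a DFA learner.

Suppose that $\varphi$ is satisfiable, and fix a witness $s$. By Lemma 3, every $A_{s,h}$ has at most $N$ states. By Lemma 4, the simulated run coincides with a true run on $A_{s,h}$ except with probability $o(1)$. So with probability at least $2/3-o(1)$, $M$ has error at most $n^{-c-1}$ under $\mu_n$ with respect to $A_{s,h}$.

A fixed machine samples $\mathcal D$ from an encoding $\theta$ of $(R,j,t)$. We have $|\theta|\le8\lg R\le\lg n$, and the machine takes $O(H^6)\le n$ steps. Broadness gives $\mathcal D(x)\le n^c\mu_n(x)$ for all $x$. By Lemma 3, $M$ then disagrees with the intended label with $\mathcal D$-probability at most $1/n\le1/(16H)$. By the Chernoff bound it passes the test with probability $1-o(1)$.

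Suppose instead that $\varphi$ is unsatisfiable. The simulator is still well defined, since it uses no witness. Any DFA written down in $H^k$ steps has at most $H^k$ states. By Lemma 7 it disagrees with the intended label with probability greater than $1/(4H)$, and so it passes the test with probability $o(1)$.

Thus $\mathcal A_1$ decides satisfiability with bounded error. If $\mu$ is samplable, then NP ⊆ BPP, which implies NP = RP by self-reducibility.

In general, the distribution of the coins and unlabeled samples depends only on $|\varphi|$. Following Adleman (1978), repeat $\mathcal A_1$ enough times that the majority answer is wrong with probability less than $2^{-|\varphi|}$. Some choice of coins and samples is then correct for all formulas of this length. That choice has polynomial size, so NP ⊆ P/poly. □

**Corollary 1.** *For each constant $\rho\ge1$, DFA are PAC-identifiable under $\mathbf u$ by a $\rho$-round learner if and only if NP = RP. The same holds for learning from labeled examples.*

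**Proof:** Necessity follows from Lemma 1 and Theorem 3. If NP = RP, a consistent DFA with at most $N$ states can be found in randomized polynomial time. Occam's razor (Blumer et al., 1987) then gives a learner from labeled examples. □

## 6. Learning DFA under the simple PAC model

The targets of Section 3 may have large Kolmogorov complexity. Under **m** this does not matter, because a learner that fails badly on some target also fails on a simple one.

**Lemma 8.** *Let $C$ be a positive integer, and let $g(N)\ge12C\lg N$ for all sufficiently large $N$. Suppose $\mathcal A$ PAC-identifies $\mathcal C_g$ under $\mathbf m$ in time $O((Nn/(\epsilon\delta))^C)$. Run $\mathcal A$ with $n=2N$, $\epsilon=n^{-5}/3$ and $\delta=1/10$. Then, for all sufficiently large $N$ and every target with at most $N$ states, with probability at least $0.7$ it outputs within $n^{8C}$ steps a DFA with error at most $n^{-5}$.*

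**Proof:** Put $\tau=n^{8C}$ and $\eta=1/(10\tau)$, so that $\eta\le\epsilon$. Since $Nn/(\epsilon\delta)=15n^7$, for large $N$ the learner halts within $\tau$ steps on targets in $\mathcal C_g$. Stop every run after $\tau$ steps.

We first approximate $\mathbf m_n$ by a distribution with a short description. Let $Z=\mathbf m(\Sigma^{\le n})$ and $b=\lceil9C\lg n\rceil$. Let $a$ be the integer with $a2^{-b}<Z\le(a+1)2^{-b}$. Then $0\le a<2^b$.

Given $N$ and $a$, enumerate rational lower approximations to **m** on $\Sigma^{\le n}$ until their total $Z'$ exceeds $a2^{-b}$. Normalize them to a distribution $\mu'$. Since $\mathbf m_n\ge(Z'/Z)\mu'$ pointwise, the total variation distance between $\mathbf m_n$ and $\mu'$ is at most
$$\frac{Z-Z'}{Z}\le\frac{2^{-b}}{\mathbf m(\lambda)}\le\eta$$
for large $N$. Exchanging the two distributions changes the error of any DFA by at most $\eta$. It changes the probability of any set of outputs of $\mathcal A$ by at most $\tau\eta=0.1$.

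Call a canonical DFA with at most $N$ states *bad* if $\mathcal A$, given its labeled examples from $\mu'$, outputs a DFA with $\mu'$-error at most $2\epsilon$ with probability less than $0.8$. Given $N$ and $a$, badness can be decided by a finite computation with rational numbers. If a bad DFA exists, the first one, $A$, is computable from $N$ and $a$. Hence, for large $N$,
$$K(A)\le2\lg N+b+O(1)\le12C\lg N\le g(N).$$
The guarantee of $\mathcal A$ therefore applies to $A$. Under $\mathbf m_n$ it achieves error at most $\epsilon$ with probability at least $0.9$. Under $\mu'$ it then achieves error at most $2\epsilon$ with probability at least $0.8$, which is a contradiction.

So no DFA is bad. Passing back to $\mathbf m_n$, every target is learned to error at most $3\epsilon=n^{-5}$ with probability at least $0.7$. □

The next lemma shows that P/poly is the right complexity class. If small circuits for NP exist, then even a uniform learner can recover them from a sample drawn from **m**.

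**Lemma 9.** *If NP ⊆ P/poly, then DFA are PAC-identifiable under $\mathbf m$.*

**Proof:** For an integer $B\ge2$, consider the following search problem. Given $N\le B$ and $B^4$ labeled strings of length at most $B$, find a consistent DFA with at most $N$ states if one exists. Let $\Gamma_B$ be the first circuit, in the standard order of encodings, that solves it. This circuit is computable from $B$ by exhaustive search. By the assumption and self-reducibility, its encoding has fewer than $B^{c_1}$ bits for some integer constant $c_1$.

Let $q=2^b$ be the least power of two that is at least $B^{c_1+5}$. Let $P_B$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of this encoding, followed by a leading coefficient 1. Write each point $(\xi,P_B(\xi))$ as a string of length $2b$.

Assigning mass $1/(qB^2)$ to each of these $q$ strings, and summing over $B\ge2$, gives an enumerable function of mass less than 1. Hence each of the strings has **m**-probability at least $c_2/(qB^2)$, where $c_2>0$ does not depend on $B$.

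Consider algorithm $\mathcal A_2$ in figure 2, where $B_0$ is a sufficiently large constant.

```
Algorithm A2

Input:  N, n, ε, δ
Output: A DFA

begin
    B = max(N, n, ⌈1/ε⌉, ⌈1/δ⌉, B_0); define q and b from B
    if n < 2b then
        Draw B(q^2 + B) labeled examples
        return a DFA accepting exactly the positive ones
    Draw qB^4 examples; read those of length 2b as pairs over F_q
    List the polynomials of degree at most B^(c_1) through q distinct pairs
    Draw a fresh labeled sample S of size B^4
    for each listed polynomial that encodes a circuit
        Run the circuit on (N, S)
        if it yields a DFA with at most N states consistent with S
        then return that DFA
    return a DFA for the empty language
end
```

*Figure 2.* A simple PAC algorithm for DFA when NP ⊆ P/poly.

If $n<2b$, the domain has fewer than $q^2$ strings. The probability that some subset of it with error above $\epsilon$ is consistent with the sample is at most $2^{q^2}\exp(-q^2-B)\le\delta$.

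Suppose that $n\ge2b$. The first sample misses some point of the graph of $P_B$ with probability at most $q\exp(-c_2B^2)\le\delta/2$. It contains at most $qB^4$ distinct pairs, and $q>\sqrt{B^{c_1}\cdot qB^4}$. By Theorem 2 the list is computed in polynomial time, and it includes $P_B$ if no point was missed. The algorithm then returns a consistent DFA with at most $N$ states.

Such DFA accept at most $\exp(B^2)$ different languages. The probability that one with error above $\epsilon$ is consistent with $S$ is at most $\exp(B^2-B^3)\le\delta/2$. □

We can now prove the main result.

**Theorem 4.** *Let $g$ be any function with $g(N)/\lg N\to\infty$, and let $\rho\ge1$ be any constant. The following statements are equivalent.*

1. *NP ⊆ P/poly.*
2. *DFA are PAC-identifiable under $\mathbf m$.*
3. *The class $\mathcal C_g$ is PAC-identifiable under $\mathbf m$.*
4. *DFA are PAC-identifiable under $\mathbf m$ by a $\rho$-round learner.*

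**Proof:** Statement 1 implies statement 2 by Lemma 9. Statement 2 clearly implies statements 3 and 4. Statement 4 implies statement 1 by Lemma 1 and Theorem 3.

Finally, suppose statement 3 holds, and let the integer $C$ be an exponent for the learner's running time. Then $g(N)\ge12C\lg N$ for large $N$. Lemma 8 gives a polynomial time one-round learner that satisfies the hypothesis of Theorem 3 with $c=4$. Statement 1 follows. □

Taking $g(N)=\lg^kN$ answers the question of Parekh and Honavar negatively for every $k>1$, unless NP ⊆ P/poly. The proof also applies within the logarithmic range.

**Corollary 2.** *Unless NP ⊆ P/poly, there is no positive integer $C$ for which the DFA of complexity at most $12C\lg N$ are PAC-identifiable under $\mathbf m$ in time $O((Nn/(\epsilon\delta))^C)$.*

**Proof:** Combine Lemma 8, Lemma 1 and Theorem 3. □

For targets of complexity at most $c\lg N$, the analysis of Parekh and Honavar gives a running time whose exponent is $O(c+1)$. By Corollary 2, this linear growth in $c$ is necessary.

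## 7. Relationship to other learning models

### 7.1. The PACS model and collusion

Parekh and Honavar (2001) proved that all DFA are learnable when **m** is conditioned on the target. Theorem 4 shows that this conditioning cannot be removed unless NP ⊆ P/poly. The same authors, and independently Castro and Guijarro (2000), showed that learnability from membership and equivalence queries implies PACS learnability. Under the same assumption, DFA are a counterexample to the corresponding implication for the simple PAC model, when the hypothesis class is kept fixed.

No other target independent source of examples can take the place of the conditioning. The nonuniform conclusion of Theorem 3 uses only one property of the learner's unlabeled samples, namely that their distribution is determined by the size parameters. It therefore still holds if the learner receives additional labeled examples from any such source, even an uncomputable one, while its error is measured under **m**.

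### 7.2. Learning from queries

The $L^*$ algorithm PAC-identifies DFA under every distribution using adaptive membership queries (Angluin, 1987). Corollary 1 shows that, unless NP = RP, no polynomial time algorithm does this in a constant number of rounds. This holds for the single, known, efficiently samplable family $\mathbf u$, with any polynomial number of queries and any polynomial hypothesis size.

## 8. Discussion

We have determined how far simple examples go toward identifying DFA when the examples are chosen without knowledge of the target. Logarithmic Kolmogorov complexity is sufficient, by the theorem of Parekh and Honavar. Any bound that grows faster makes the problem as hard as identifying all DFA, and that is possible exactly when NP has polynomial size circuits.

The lower bounds concern learners that output a DFA, as Pitt's definition requires. They do not rule out prediction with other kinds of hypotheses. They also do not cover the uniform distribution, which is not broad and for which the hardness result cited in Section 1 rests on a cryptographic assumption. They use inverse polynomial accuracy, which is unavoidable under **m**.²

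The length of our construction doubles with each additional fault that it tolerates. A more economical construction could give lower bounds for a number of rounds that grows with the input. It would be interesting to determine exactly how many rounds of queries are needed for PAC identification of DFA in polynomial time.

## Notes

1. Drawing from **m** and discarding strings longer than $n$ samples $\mathbf m_n$ with constant expected overhead, since $\mathbf m(\Sigma^{\le n})\ge\mathbf m(\lambda)$. Our lower bounds use only $n=2N$, which respects the convention $n\ge2N-1$ of Parekh and Honavar.
2. For fixed $\epsilon$, a fixed finite set carries all but $\epsilon$ of the mass of every $\mathbf m_n$, so memorizing a sample suffices.
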